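\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}

\title{Riskless optimal consumption under bounded downside risk:\\
a short proof for power utilities and deterministic strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study consumption and investment with power utilities in a Black-Scholes
market, where portfolio weights and consumption rates are deterministic and the
Value-at-Risk is bounded uniformly in time. Kl\"uppelberg and Pergamenchtchikov
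showed that it is optimal to hold no stocks, provided that the risk bound is
tight and the market price of risk is small relative to the normal quantile.
We give a short proof of their theorem: the risk bound implies one linear
inequality between expected consumption and expected terminal wealth, and
concavity does the rest. The proof needs fewer hypotheses, gives uniqueness,
and covers Expected Shortfall as well. For Value-at-Risk, the resulting bound
on the $L^2$-norm of the market price of risk cannot be enlarged.
\end{abstract}

\section{Introduction}\label{sec:1}

An investor consumes during a period $[0,T]$ and also values the wealth left at
time $T$. Since Merton~\cite{Me}, such an investor is modelled as maximizing
expected utility. In practice the investor must also respect a limit on a
downside risk measure, usually the Value-at-Risk (VaR) or the Expected
Shortfall (ES).

Basak and Shapiro~\cite{BaSh} and Emmer, Kl\"uppelberg and Korn~\cite{EKK}
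impose such a limit at maturity. Kl\"uppelberg and Pergamenchtchikov~\cite{KP}
impose it at all times and optimize over deterministic portfolio weights and
consumption rates. Their main result, \cite[Theorem~5]{KP}, concerns power
utilities with exponents $0<\gamma_1<1$ for consumption and $0<\gamma_2\le1$
for wealth. It gives explicit smallness conditions on the risk bound and on the
market price of risk under which the optimal strategy is riskless. The ES
version is \cite[Theorem~9]{KP}. Logarithmic utility is treated in~\cite{KPlog}.
Chouaf and Pergamenchtchikov~\cite{ChPe} allow random strategies in a problem
without consumption, and Nguyen~\cite{Ng} adapts the method of~\cite{KP} to
jump-diffusions. We know of no proof of the theorem by another method.

The proof in~\cite{KP} fixes the consumed fraction $\kappa$ of wealth. It bounds
the utility of consumption by H\"older's inequality, solves the risk constraint
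for the largest permitted volatility $\varrho(\kappa)$, and maximizes two
lognormal moments up to that volatility. The resulting bound is then maximized
in $\kappa$, which takes an estimate of $\dot\varrho$, a monotonicity lemma and
a case distinction. For ES the function $\varrho$ is only implicit, and it is
controlled by a further lemma on Gaussian tails.

In the present paper none of these steps is needed. Let $C$ and $M$ be the
expected discounted consumption and terminal wealth per unit of initial
endowment. Let $\rho$ be the total volatility of the strategy, $\theta$ the
market price of risk, $z_\alpha$ the normal quantile and $\zeta$ the risk level.
If $\|\theta\|_T\le s|z_\alpha|$ with $0\le s\le1$, then every feasible strategy
satisfies
\[
C+M\;\le\;e^{\|\theta\|_T\rho}\;\le\;\Big(\frac{M}{1-\zeta}\Big)^{s}
\;\le\;1+s\Big(\frac{M}{1-\zeta}-1\Big).
\]
The volatility has dropped out, and what remains is a \emph{linear} budget
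constraint. For the right $s$, its prices are the marginal utilities of the
riskless strategy, which is therefore optimal.

The argument also gives more. Two hypotheses of \cite[Theorem~5]{KP} can be
dropped, the quantile condition becomes weaker when $\gamma_1\ne\gamma_2$, and
the optimal strategy is unique. The ES theorem holds under the same condition
as the VaR theorem.

Several ingredients are borrowed. The riskless candidate is from~\cite{KP}, and
so is the idea of using the constraint only at time $T$ for the upper bound. The
first inequality above is essentially the estimate by which linear utility is
treated in \cite[Theorem~3]{KP}. Comparing a utility function with its tangent
under a linear budget constraint is the basic step of the martingale method of
Karatzas, Lehoczky and Shreve~\cite{KLS} and Cox and Huang~\cite{CoHu}; see also
\cite[Chapter~3]{KaSh}. Our contribution is to derive such a budget constraint
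from the VaR bound.

For completeness we also prove the solution of the unconstrained problem,
\cite[Theorem~2]{KP}. In~\cite{KP} it rests on a verification theorem and an
extension of It\^o's formula. The classical martingale argument needs neither,
and we claim no novelty for that part. The constrained results do not depend
on it.

Section~\ref{sec:2} describes the model. Section~\ref{sec:3} states the problems
with their solutions, and Section~\ref{sec:4} contains the proofs. The main
theorem is Theorem~\ref{th:var}, and its whole proof is Section~\ref{sec:4.2}.

\section{Formulating the Problem}\label{sec:2}

\subsection{The Model}

The setting is that of~\cite{KP}. The market has a bond with interest rate
$r_t$ and $d$ stocks with drift vector $\mu_t$ and volatility matrix $\sigma_t$,
driven by a standard $d$-dimensional Brownian motion $W$. The coefficients are
deterministic and c\`adl\`ag, and $\sigma_t$ is invertible for almost all $t$.
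We write
\[
R_t=\int_0^t r_u\,\dd u,\qquad
\theta_t=\sigma_t^{-1}(\mu_t-r_t\mathbf 1),\qquad
(y,\theta)_t=\int_0^t y_u'\theta_u\,\dd u,\qquad
\|y\|_t^2=(y,y)_t,
\]
and assume $\|\theta\|_T<\infty$. If $\pi_t$ is the vector of fractions of
wealth held in the stocks, $y_t=\sigma_t'\pi_t$, and $c_t\ge0$ is the
consumption, then wealth evolves by
\begin{equation}\label{eq:wealth}
\dd X_t=X_t(r_t+y_t'\theta_t)\,\dd t-c_t\,\dd t+X_t\,y_t'\,\dd W_t,
\qquad X_0=x>0.
\end{equation}

\subsection{The Control Processes and the Cost Function}

The class $\cV$ of admissible controls consists of the progressively measurable
$\varsigma=(y,c)$ with $\int_0^T(|y_t|^2+c_t)\,\dd t<\infty$ a.s.\ for which the
solution of the linear equation \eqref{eq:wealth} is positive on $[0,T]$.

The subclass $\cU$ consists of the controls with $c_t=v_tX_t$, where $y$ and
$v\ge0$ are deterministic, $\|y\|_T<\infty$, and $V_t=\int_0^tv_u\,\dd u$ is
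finite on $[0,T]$. For these controls
\begin{equation}\label{eq:X}
X_t=x\,e^{R_t-V_t+(y,\theta)_t}\,\cE_t(y),\qquad
\cE_t(y)=\exp\Big(\int_0^ty_u'\,\dd W_u-\tfrac12\|y\|_t^2\Big).
\end{equation}
The stochastic integral is centred normal with variance $\|y\|_t^2$, so
$\E\,\cE_t(y)=1$.

For exponents $0<\gamma_1<1$ and $0<\gamma_2\le1$ the cost function is
\[
J(x,\varsigma)=\E\Big(\int_0^Tc_t^{\gamma_1}\,\dd t+X_T^{\gamma_2}\Big).
\]
We put $q_i=(1-\gamma_i)^{-1}$ whenever $\gamma_i<1$, so that
$q_i\gamma_i=q_i-1$.

\subsection{The Downside Risk Measures}

Fix $0<\alpha\le1/2$, and let $z_\alpha\le0$ be the standard normal
$\alpha$-quantile. For $\varsigma\in\cU$, formula \eqref{eq:X} shows that the
$\alpha$-quantile of $X_t$ is
\begin{equation}\label{eq:quantile}
\lambda_t=\E X_t\cdot\exp\big(-\tfrac12\|y\|_t^2-|z_\alpha|\,\|y\|_t\big).
\end{equation}
As in \cite{EKK,KP}, losses are measured against the pure bond investment:
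\[
\VaR_t(\varsigma)=xe^{R_t}-\lambda_t,\qquad
\ES_t(\varsigma)=xe^{R_t}-\E(X_t\mid X_t\le\lambda_t).
\]
Both will be bounded by $\zeta xe^{R_t}$, where $0<\zeta<1$ is a fixed risk
level.

\section{Problems and Solutions}\label{sec:3}

\subsection{The Unconstrained Problem}

\begin{problem}\label{P0}
Maximize $J(x,\varsigma)$ over $\varsigma\in\cV$.
\end{problem}

For $0<\gamma_1,\gamma_2<1$ let
$\beta_i(t)=(q_i-1)(r_t+\frac{q_i}2|\theta_t|^2)$ and
\[
A_1(t)=\gamma_1^{q_1}\int_t^Te^{\int_t^u\beta_1(l)\,\dd l}\,\dd u,\qquad
A_2(t)=\gamma_2^{q_2}\,e^{\int_t^T\beta_2(l)\,\dd l}.
\]
Let $g=g(t,x)$ be the unique positive root of
$A_1(t)g^{-q_1}+A_2(t)g^{-q_2}=x$, and put
$p(t,x)=q_1A_1(t)g^{-q_1}+q_2A_2(t)g^{-q_2}$.

\begin{theorem}[{\cite[Theorem 2]{KP}}]\label{th:free}
For $0<\gamma_1,\gamma_2<1$ the value of Problem~\ref{P0} is
\[
\frac{A_1(0)}{\gamma_1}\,g^{1-q_1}(0,x)+\frac{A_2(0)}{\gamma_2}\,g^{1-q_2}(0,x).
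\]
It is attained by $y_t^*=p(t,X_t^*)\,\theta_t/X_t^*$ and
$c_t^*=(\gamma_1/g(t,X_t^*))^{q_1}$, where $X^*$ is the unique positive solution
with $X_0^*=x$ of
\begin{equation}\label{eq:feedback}
\dd X_t^*=\Big(r_tX_t^*+p(t,X_t^*)|\theta_t|^2
-\Big(\frac{\gamma_1}{g(t,X_t^*)}\Big)^{q_1}\Big)\dd t
+p(t,X_t^*)\,\theta_t'\,\dd W_t .
\end{equation}
\end{theorem}

\subsection{Value-at-Risk as Risk Measure}

\begin{problem}\label{P1}
Maximize $J(x,\varsigma)$ over $\varsigma\in\cU$ subject to
$\VaR_t(\varsigma)\le\zeta xe^{R_t}$ for all $t\in[0,T]$.
\end{problem}

To state the solution, put $N_t=\int_0^te^{q_1\gamma_1R_u}\,\dd u$, which is
denoted by $\|\widehat g_1\|_{q,t}^q$ in~\cite{KP}, and
\[
G(x,\kappa)=(x\kappa)^{\gamma_1}N_T^{1-\gamma_1}
+\big(x(1-\kappa)e^{R_T}\big)^{\gamma_2},\qquad 0\le\kappa\le1.
\]
This function is strictly concave in $\kappa$. Let $\kappa_*(x)$ be its
maximizer. At $\kappa=\zeta$ its two terms have derivatives $a$ and $-b$, where
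\[
a=\gamma_1x^{\gamma_1}\zeta^{\gamma_1-1}N_T^{1-\gamma_1}>0,\qquad
b=\gamma_2x^{\gamma_2}(1-\zeta)^{\gamma_2-1}e^{\gamma_2R_T}>0.
\]

\begin{theorem}\label{th:var}
Let $0<\gamma_1<1$ and $0<\gamma_2\le1$. Assume that
\begin{equation}\label{eq:H}
b\le a\quad\text{and}\quad\|\theta\|_T\le s\,|z_\alpha|,
\qquad\text{where}\quad s=(1-\zeta)\Big(1-\frac ba\Big).
\end{equation}
Then the value of Problem~\ref{P1} is $G(x,\zeta)$. The optimal control
$\varsigma^*$ is unique up to null sets. It is given, with its wealth process, by
\begin{equation}\label{eq:opt}
y_t^*=0,\qquad
v_t^*=\frac{\zeta\,e^{q_1\gamma_1R_t}}{N_T-\zeta N_t},\qquad
X_t^*=xe^{R_t}\Big(1-\zeta\frac{N_t}{N_T}\Big).
\end{equation}
Condition \eqref{eq:H} holds in particular if
\begin{equation}\label{eq:KP}
\zeta<\kappa_*(x)\quad\text{and}\quad
|z_\alpha|\ge\Big(1+\frac{\max\{\gamma_1,\gamma_2\}}
{(1-\zeta)\,\frac{\partial}{\partial\zeta}\ln G(x,\zeta)}\Big)\|\theta\|_T .
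\end{equation}
\end{theorem}

\begin{remark}
Theorem~5 of~\cite{KP} assumes \eqref{eq:KP}, and in addition $r_t\ge0$ and
$\zeta<N_T/(N_T+e^{q_1\gamma_1R_T})$. It is therefore contained in
Theorem~\ref{th:var}. Next to the formula for $X_t^*$ in \eqref{eq:opt}, the
statement in~\cite{KP} prints a second one, $x\zeta e^{R_t}/v_t^*$. This is a
misprint, since a factor $e^{q_1\gamma_1R_t}/N_T$ is needed for the two to agree.
\end{remark}

The next result shows that the short proof loses nothing as long as only the
norm of $\theta$ is taken into account. It is not used elsewhere.

\begin{proposition}\label{pr:sharp}
Fix $T,r,x,\gamma_1,\gamma_2,\alpha,\zeta$ with $b\le a$, and let
$\Theta>s|z_\alpha|$. Then there is a market with interest rate $r$ and
$\|\theta\|_T=\Theta$ in which the control \eqref{eq:opt} is not optimal for
Problem~\ref{P1}.
\end{proposition}

\subsection{Expected Shortfall as Risk Measure}

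\begin{problem}\label{P2}
Maximize $J(x,\varsigma)$ over $\varsigma\in\cU$ subject to
$\ES_t(\varsigma)\le\zeta xe^{R_t}$ for all $t\in[0,T]$.
\end{problem}

\begin{theorem}\label{th:es}
Let $0<\gamma_1<1$ and $0<\gamma_2\le1$, and assume \eqref{eq:H}. Then the value
of Problem~\ref{P2} is $G(x,\zeta)$, and \eqref{eq:opt} is its unique solution
up to null sets.
\end{theorem}

\begin{remark}
This contains \cite[Theorem~9]{KP}, whose hypotheses include the stronger form
of \eqref{eq:KP} in which the summand $1$ is replaced by $2$.
\end{remark}

\section{Proofs}\label{sec:4}

We shall use the fact that a concave power lies below its tangents:
\begin{equation}\label{eq:tangent}
u^\gamma\le u_0^\gamma+\gamma u_0^{\gamma-1}(u-u_0),
\qquad u\ge0,\quad u_0>0,\quad 0\le\gamma\le1.
\end{equation}
The inequality is strict if $0<\gamma<1$ and $u\ne u_0$.

\subsection{Proof of Theorem~\ref{th:free}}\label{sec:4.1}

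Let $Z_t=g(0,x)e^{-R_t}\cE_t(-\theta)$, a multiple of the state price density.
As in~\cite{KP}, consider
\[
X_t^*=A_1(t)Z_t^{-q_1}+A_2(t)Z_t^{-q_2}>0 .
\]
Then $X_0^*=x$ and $g(t,X_t^*)=Z_t$. The functions $A_i$ are absolutely
continuous, with $\dot A_1=-\beta_1A_1-\gamma_1^{q_1}$ and
$\dot A_2=-\beta_2A_2$ almost everywhere. Moreover,
\[
\dd Z_t^{-q_i}=Z_t^{-q_i}\big((\beta_i(t)+r_t+q_i|\theta_t|^2)\,\dd t
+q_i\theta_t'\,\dd W_t\big).
\]
By the product rule $X^*$ solves \eqref{eq:feedback}, which is
\eqref{eq:wealth} for the control $(y^*,c^*)$. This control is admissible, since
$c^*$ is continuous and $|y_t^*|\le\bar q\,|\theta_t|$, where
$\bar q=\max\{q_1,q_2\}$.

For any $\varsigma\in\cV$ we have
$\dd(Z_tX_t)+Z_tc_t\,\dd t=Z_tX_t(y_t-\theta_t)'\dd W_t$. A nonnegative local
martingale is a supermartingale, so
\begin{equation}\label{eq:state}
\E\Big(\int_0^TZ_tc_t\,\dd t+Z_TX_T\Big)\le Z_0\,x .
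\end{equation}
Now $c_t^*=(\gamma_1/Z_t)^{q_1}$, $X_T^*=(\gamma_2/Z_T)^{q_2}$ and
$\E Z_t^{1-q_i}=Z_0^{1-q_i}e^{\int_0^t\beta_i(u)\dd u}$. Hence
\begin{equation}\label{eq:moments}
\E\int_0^TZ_tc_t^*\,\dd t=A_1(0)Z_0^{1-q_1},\qquad
\E\,Z_TX_T^*=A_2(0)Z_0^{1-q_2},
\end{equation}
and these two numbers add up to $Z_0x$. Since
$\gamma_1(c_t^*)^{\gamma_1-1}=Z_t$ and $\gamma_2(X_T^*)^{\gamma_2-1}=Z_T$,
inequalities \eqref{eq:tangent} and \eqref{eq:state} give
\[
J(x,\varsigma)-J(x,(y^*,c^*))
\le\E\Big(\int_0^TZ_t(c_t-c_t^*)\,\dd t+Z_T(X_T-X_T^*)\Big)\le0 .
\]
The value follows from \eqref{eq:moments}, because
$(c_t^*)^{\gamma_1}=Z_tc_t^*/\gamma_1$ and
$(X_T^*)^{\gamma_2}=Z_TX_T^*/\gamma_2$.

Finally, let $D$ be the difference of two positive solutions of
\eqref{eq:feedback} that start at $x$. Implicit differentiation gives
$\partial_xg=-g/p<0$, and hence $0\le\partial_xp\le\bar q$. So the drift of
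$D_t^2$ is at most $k_tD_t^2$, where
$k_t=2r_t+(2\bar q+\bar q^2)|\theta_t|^2$. Thus
$e^{-\int_0^tk_u\dd u}D_t^2$ is a nonnegative local supermartingale starting at
$0$, and $D=0$. \qed

\subsection{Proof of Theorem~\ref{th:var}}\label{sec:4.2}

For $\varsigma\in\cU$ put
\[
C=\frac1x\,\E\int_0^Te^{-R_t}c_t\,\dd t,\qquad
M=\frac1x\,e^{-R_T}\,\E X_T .
\]

\medskip\noindent\emph{The candidate.}
The control \eqref{eq:opt} has $e^{-V_t^*}=1-\zeta N_t/N_T$, so by \eqref{eq:X}
its wealth is the stated $X^*$. It is feasible, because $X_t^*$ is deterministic
and at least $(1-\zeta)xe^{R_t}$. We have $c_t^*=x\zeta e^{q_1R_t}/N_T$ and
$X_T^*=x(1-\zeta)e^{R_T}$. Therefore this control has $C=\zeta$, $M=1-\zeta$ and
$J(x,\varsigma^*)=G(x,\zeta)$, and its marginal utilities are
\begin{equation}\label{eq:marginal}
\gamma_1(c_t^*)^{\gamma_1-1}=\frac ax\,e^{-R_t},\qquad
\gamma_2(X_T^*)^{\gamma_2-1}=\frac bx\,e^{-R_T}.
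\end{equation}

\medskip\noindent\emph{Optimality.}
Let $\varsigma$ be feasible, and put $\rho=\|y\|_T$. By the Cauchy--Schwarz
inequality $(y,\theta)_t\le\|\theta\|_T\rho$ for all $t$. Since
$\int_0^Tv_te^{-V_t}\dd t+e^{-V_T}=1$, formula \eqref{eq:X} gives
\[
C+M=\int_0^Tv_te^{-V_t+(y,\theta)_t}\,\dd t+e^{-V_T+(y,\theta)_T}
\le e^{\|\theta\|_T\rho}.
\]
The risk bound at time $T$ reads $\lambda_T\ge(1-\zeta)xe^{R_T}$, so by
\eqref{eq:quantile}
\[
e^{|z_\alpha|\rho}\le\frac M{1-\zeta}.
\]
By \eqref{eq:H} we have $0\le s<1$ and $\|\theta\|_T\le s|z_\alpha|$. Using
\eqref{eq:tangent} with $\gamma=s$ and $u_0=1$, we obtain
\[
C+M\le\Big(\frac M{1-\zeta}\Big)^s\le1+\Big(1-\frac ba\Big)(M-1+\zeta),
\]
that is, $a(C-\zeta)+b(M-1+\zeta)\le0$. Now apply \eqref{eq:tangent} to the two
utilities, at $u_0=c_t^*$ and at $u_0=X_T^*$. By \eqref{eq:marginal},
\begin{equation}\label{eq:main}
J(x,\varsigma)-J(x,\varsigma^*)\le a(C-\zeta)+b(M-1+\zeta)\le0 .
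\end{equation}

\medskip\noindent\emph{Uniqueness.}
Since $\gamma_1<1$, equality throughout \eqref{eq:main} forces
$v_tX_t=c_t^*>0$ a.s.\ for almost all $t$. For these $t$ the variance
$\|y\|_t^2$ of $\ln X_t$ vanishes, so $y=0$ almost everywhere. Then
$v_te^{-V_t}=v_t^*e^{-V_t^*}$ almost everywhere, and integration gives $V=V^*$.

\medskip\noindent\emph{Condition \eqref{eq:KP} implies \eqref{eq:H}.}
By strict concavity, $\zeta<\kappa_*(x)$ gives
$a-b=\frac\partial{\partial\zeta}G(x,\zeta)>0$. Since
$G(x,\zeta)=a\zeta/\gamma_1+b(1-\zeta)/\gamma_2$, the bracket in \eqref{eq:KP}
equals
\[
1+\frac{\max\{\gamma_1,\gamma_2\}\,G(x,\zeta)}{(1-\zeta)(a-b)}
\;\ge\;1+\frac{a\zeta+b(1-\zeta)}{(1-\zeta)(a-b)}\;=\;\frac1s .
\]
The inequality is strict exactly when $\gamma_1\ne\gamma_2$. \qed

\subsection{Proof of Proposition~\ref{pr:sharp}}

Write $z=|z_\alpha|$ and $w_t=N_t/N_T$. Choose $0<\delta<T$ so small that
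$\Theta(1-\zeta w_\delta)>sz$. Take $d=1$, $\sigma=1$ and $\mu=r+\theta$, where
$\theta_t=\Theta\delta^{-1/2}\mathbf 1_{[0,\delta)}(t)$. For small
$\varepsilon\ge0$ define $\varsigma^\varepsilon\in\cU$ by
\[
y_t=\frac{\varepsilon\,\theta_t}\Theta,\qquad
e^{-V_t}=1-\kappa w_t,\qquad
\kappa=1-(1-\zeta)\,e^{(z-\Theta)\varepsilon+\varepsilon^2/2}\in(0,1).
\]
Then $\varsigma^0$ is the control \eqref{eq:opt}. With
$\tau_t=\min\{t/\delta,1\}$ we have $(y,\theta)_t=\varepsilon\Theta\tau_t$ and
$\|y\|_t^2=\varepsilon^2\tau_t$.

For $t\ge\delta$ the ratio $\lambda_t/(xe^{R_t})$ equals
$(1-\zeta)(1-\kappa w_t)/(1-\kappa)\ge1-\zeta$. For $t<\delta$ it is at least
$(1-\kappa w_\delta)e^{-z\varepsilon-\varepsilon^2/2}$, which tends to
$1-\zeta w_\delta>1-\zeta$ as $\varepsilon\to0$. So $\varsigma^\varepsilon$ is
feasible for small $\varepsilon$.

Put $\eta_i=\gamma_i\Theta\varepsilon-\gamma_i(1-\gamma_i)\varepsilon^2/2$. By
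\eqref{eq:X},
\[
J(x,\varsigma^\varepsilon)
=(x\kappa)^{\gamma_1}N_T^{1-\gamma_1}\int_0^Te^{\eta_1\tau_t}\,\dd w_t
+\big(x(1-\kappa)e^{R_T}\big)^{\gamma_2}e^{\eta_2}.
\]
Since $\int_0^T\tau_t\,\dd w_t\ge1-w_\delta$, the derivative at $\varepsilon=0$
is
\[
(a-b)(1-\zeta)(\Theta-z)+a\zeta\Theta\int_0^T\tau_t\,\dd w_t+b(1-\zeta)\Theta
\;\ge\;a\big(\Theta(1-\zeta w_\delta)-sz\big)>0 .
\]
Hence $J(x,\varsigma^\varepsilon)>J(x,\varsigma^0)$ for small $\varepsilon>0$.
\qed

\subsection{Proof of Theorem~\ref{th:es}}

Since $\E(X_t\mid X_t\le\lambda_t)\le\lambda_t$, we have the familiar inequality
$\ES_t\ge\VaR_t$, with equality when $X_t$ is deterministic. So the feasible set
of Problem~\ref{P2} lies in that of Problem~\ref{P1} and contains the control
\eqref{eq:opt}. The claim follows from Theorem~\ref{th:var}. \qed

\end{document}
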